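# When Time-Scale Separation Holds Uniformly in the Network Size: Adaptive CSMA on Bounded-Degree Conflict Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive CSMA is designed under a time-scale-separation approximation, which treats the CSMA Markov chain as always stationary. Existing justifications rely on the mixing of this chain, which can take exponentially long. We determine the families of bounded-degree conflict graphs on which the approximation is accurate with a step size independent of the number of links. For bounded transmission aggressiveness, and in mean square averaged over the links, this is the case if and only if the induced bipartite subgraphs can be broken into bounded pieces by deleting an arbitrarily small fraction of the links. The same condition characterizes when joint scheduling and congestion control converges, from all initial states, in a time independent of the network size. The condition involves neither the load nor the mixing time. It holds for planar, geometric and primary-interference networks of bounded degree.**

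***Index Terms*—Distributed scheduling, time-scale separation, stochastic approximation, hard-core model, hyperfinite graphs**

## I. Introduction

In the adaptive CSMA algorithm of Jiang and Walrand [2], a link raises its transmission aggressiveness ("TA") when its arrivals exceed its service, and lowers it otherwise. If the Markov chain of active links were stationary at all times, this rule would be a gradient method for a convex problem whose solution supports the traffic. This is the time-scale-separation approximation.

Jiang and Walrand [1] proved convergence of the actual algorithm by making the adaptation slow compared with a bound on the mixing time. They asked whether their conditions could be weakened, in general or for structured networks. The question matters because the bound is exponential in the number $K$ of links. For instance, the constant-step scheduling algorithm of [3] uses adjustment periods of length $\exp(\Theta((K^2/\epsilon)\log(K/\epsilon)))$. The analysis in [4] is asymptotic for a fixed network.

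Later work took two directions. Reference [5] proves fast mixing when the load is below a fraction of capacity of order $1/\Delta$, where $\Delta$ is the maximal degree. References [6], [7], [8] change the protocol by adding partitions, periodic resets or virtual channels. For the original protocol at high load, mixing really is slow: on an even $L\times L$ torus with large TA's, the mixing time is at least $\exp(cL/\log^2L)$ [9].

We show that the accuracy of the approximation is governed by a different property of the conflict graph. Throughout, degrees are bounded and errors are mean-square errors averaged over the links.

(i) With bounded TA's, the algorithm follows the idealized gradient method uniformly over a family of graphs *if and only if* the family is "bipartite-hyperfinite" (Theorem 1). No closure property of the family is assumed. The same condition characterizes size-independent convergence of the congestion control algorithm. Tori satisfy it. There the chain stays far from stationarity, yet the TA's behave as if it were stationary.

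(ii) On geometric networks with a fixed margin to capacity, the main algorithm of [1], with unbounded TA's and its original step sizes, converges at a rate independent of $K$ (Theorem 3).

(iii) On symmetric regular bipartite expanders, small steps keep the TA's near their target only if the adaptation is exponentially slow in $K$ (Theorem 4).

Section II gives the model. Section III states the characterization and proves sufficiency, and Section IV proves necessity. Sections V and VI treat unbounded TA's and congestion control. Section VII gives two quantitative lower bounds, and Section VIII concludes.

## II. Basic Model and Problem Statement

### A. Network Interference Model

We use the model of [1]. The conflict graph $G$ has $K$ vertices, called links, and degrees at most $\Delta\ge1$. An independent set ("IS") is identified with its 0-1 vector $x$, and $e_k$ is the $k$-th unit vector.

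Given the TA vector $r$, an inactive link $k$ with no active neighbor becomes active at rate $e^{r_k}$. An active link becomes inactive at rate 1. Links with empty queues send dummy packets. This *CSMA chain* has stationary distribution and service rates

$$\pi_r(x)=\frac{e^{r\cdot x}}{Z(r)},\qquad s(r)=\sum_x\pi_r(x)\,x=\nabla\log Z(r).\tag{1}$$

An arrival rate vector $\lambda$ is *feasible* if it is a convex combination of the IS's, and *strictly feasible* if all coefficients can be taken positive. We use the normalized norm

$$\|u\|^2=\frac1K\sum_ku_k^2 .$$

### B. TA Adjustment Algorithm

A *step rule* consists of non-increasing step sizes $\alpha_i\in(0,1]$ with $\sum_i\alpha_i=\infty$, and non-decreasing integer periods $T_i\ge1$. Put $\tau_n=\sum_{i\le n}\alpha_i$ and $t_n=\sum_{i\le n}T_i$. During period $i$, from $t_{i-1}$ to $t_i$, the state $x(t)$ is a CSMA chain with TA vector $r(i-1)$. Let $s'(i)$ be its time average over the period. The update is

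$$r(i)=\Pi\big[r(i-1)+\alpha_i(\lambda'(i)-s'(i))\big],\tag{2}$$

where $\Pi$ is the projection onto $[0,R]^K$, $R\ge1$, and $r(0)\in[0,R]^K$.

Let $\mathcal F_i$ be the history up to $t_i$. We assume that $\lambda'_k(i)\in[0,2]$ and

$$E[\lambda'_k(i)\mid\mathcal F_{i-1}]=a_k(r_k(i-1))$$

for a continuous non-increasing function $a_k$ with values in $[0,2]$. This covers the update rules of [1].

- *Scheduling.* Here $\lambda'_k(i)$ is the empirical rate of i.i.d. Bernoulli arrivals, independent of the CSMA timers, and $a_k\equiv\lambda_k$.
- *Scheduling with a gap.* A constant at most 1, or $\min\{c_0/r_k(i-1),\bar w\}$ with $\bar w\le1$, is added to the empirical rate.
- *Congestion control.* Here $\lambda'_k(i)=a_k(r_k(i-1))$, where $a_k(z)=\arg\max_{f\in[0,1]}[\beta v_k(f)-zf]$. The weight $\beta$ is positive, and the utility $v_k$ is continuous, increasing and strictly concave.

The time-scale-separation approximation replaces (2) by the deterministic *ideal algorithm*

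$$\bar r(i)=\Pi\big[\bar r(i-1)+\alpha_i\big(a(\bar r(i-1))-s(\bar r(i-1))\big)\big].\tag{3}$$

Its unique fixed point $r^*$ minimizes the strictly convex function $\log Z(r)-\sum_k\int_0^{r_k}a_k$ over $[0,R]^K$.

*Remark:* A bound $R$ independent of $K$ costs little throughput per link. In scheduling with any feasible $\lambda$, the optimality conditions give

$$R\sum_k(\lambda_k-s_k(r^*))_+=r^*\cdot(\lambda-s(r^*))\le\log Z(r^*)-r^*\cdot s(r^*)\le K\log2,$$

because the third expression is the entropy of $\pi_{r^*}$.

### C. Size-Independence Objective

Let $\mathcal G$ be any family of graphs with degrees at most $\Delta$.

We say that $\mathcal G$ has **uniform time-scale separation** if, for all $R\ge1$ and $\delta>0$, there is $\alpha_0>0$ such that the scheduling algorithm satisfies

$$\sup_nE\|r(n)-\bar r(n)\|^2\le\delta$$

whenever $\alpha_1\le\alpha_0$ and $\bar r(0)=r(0)$. This is required for all $G\in\mathcal G$, all strictly feasible $\lambda$ and all initial states $(r(0),x(0))$.

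We say that $\mathcal G$ has **uniform convergence** if, for every $R\ge1$, some step rule makes the congestion control algorithm satisfy $E\|r(n)-r^*\|^2\to0$ uniformly over $G\in\mathcal G$, the utilities and the initial states.

Our objective is to identify the families with these properties.

## III. A Condition on the Conflict Graph and Its Sufficiency

### A. The Condition

Let $\varepsilon_G(m)$ be the least $\varepsilon$ with the following property: from every induced bipartite subgraph of $G$, one can delete at most $\varepsilon K$ links so that each remaining component has at most $m$ links. Call $\mathcal G$ **bipartite-hyperfinite** if

$$\lim_{m\to\infty}\ \sup_{G\in\mathcal G}\varepsilon_G(m)=0 .$$

Ordinary hyperfiniteness [16] asks for such a decomposition of $G$ itself. The idea of measuring only the induced bipartite subgraphs appears in [15], in a bound on mixing times. Here are three examples.

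- *Planar graphs*, and graphs excluding a fixed minor, have $\varepsilon_G(m)=O(m^{-1/2})$ [17], [18].
- In a *geometric network*, links are points of $\mathbb R^q$, each unit cube contains a bounded number of them, and conflicts have bounded range. Deleting the links near the faces of a randomly shifted grid gives $\varepsilon_G(m)=O(m^{-1/q})$.
- Under *primary interference*, $G$ is a line graph. Its induced bipartite subgraphs consist of paths and cycles, so $\varepsilon_G(m)\le2/m$. This includes line graphs of expanders, which are not hyperfinite.

### B. Main Results

**Theorem 1:** For any family $\mathcal G$ of graphs with degrees at most $\Delta$, the following are equivalent.

(a) $\mathcal G$ is bipartite-hyperfinite.

(b) $\mathcal G$ has uniform time-scale separation.

(c) $\mathcal G$ has uniform convergence.

Sufficiency follows from a bound that is valid for every graph. Put $\ell(\varepsilon)=\varepsilon\log(e/\varepsilon)$ and $\ell(0)=0$.

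**Theorem 2:** There are $\kappa,C>0$, depending only on $\Delta$ and $R$, such that for every algorithm of the form (2), all initial states, and all $n\ge0$ and $m\ge1$,

$$E\|r(n)-\bar r(n)\|^2\le e^{-\kappa\tau_n}\|r(0)-\bar r(0)\|^2+C\big[\ell(\varepsilon_G(m))+e^{Cm}\alpha_1^{1/3}\big].\tag{4}$$

Choosing first $m$ and then $\alpha_0$ shows that (a) implies (b). Applying (4) from time $t_j$ with $\bar r\equiv r^*$ gives, for $n\ge j$,

$$E\|r(n)-r^*\|^2\le R^2e^{-\kappa(\tau_n-\tau_j)}+C\big[\ell(\varepsilon_G(m))+e^{Cm}\alpha_{j+1}^{1/3}\big].\tag{5}$$

So (a) implies (c), and *every* step rule with $\alpha_i\to0$ works, including those with $T_i\equiv1$. The bound (5) applies to scheduling as well.

### C. Some Notation

For a distribution $\mu$ on the IS's, let $\bar\mu=\sum_x\mu(x)x$. Its *imbalance* at $r$ is

$$d(\mu,r)=\frac1K\sum_{(x,k)}\big|e^{r_k}\mu(x)-\mu(x+e_k)\big|,$$

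where the sum is over pairs such that $k\notin x$ and $x+e_k$ is an IS.

A connected set of at most $m$ links that contains a given link is the range of a lazy walk of $2(m-1)$ steps from that link. So there are at most $(\Delta+1)^{2m-2}$ such sets. The letter $C$ denotes constants that do not depend on $K$.

### D. Proof of Theorem 2

The proof in [1] bounds the bias of $s'(i)$ as an estimate of $s(r(i-1))$. Without mixing, this bias can be of order one. We show instead that the biased gradient still points the right way. The first two lemmas hold on all graphs of degree at most $\Delta$. They are proved in Appendices IX-A and IX-B.

**Lemma 1:** Let $\kappa(R)=(1+e^R)^{-\Delta-2}/(\Delta+1)$. For $r,r'\in[0,R]^K$,

$$\tfrac1K(r-r')\cdot(s(r)-s(r'))\ge\kappa(R)\|r-r'\|^2 .$$

**Lemma 2:** Let $\eta>0$, and suppose that $|r_k(i-1)-r_k(p)|\le\eta$ surely for all $k$ and $p<i\le p'$. Let $\mu_t$ be the law of $x(t)$ given $\mathcal F_p$, and let $d_i$ be the average of $d(\mu_t,r(p))$ over period $i$. Then

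$$\sum_{i=p+1}^{p'}\alpha_id_i\le\frac{(R+1)\alpha_{p+1}}{\eta\,T_{p+1}}+2e^R\eta\,(\tau_{p'}-\tau_p).$$

Lemma 2 adapts the entropy-dissipation argument of Holley [10] to random, time-varying rates. For fixed rates, the resulting "locally stationary" distributions are studied in [11]. In related work, [12] obtains an approximation scheme on minor-free graphs from the Metropolis chain.

The next lemma is the main step. It combines the exchange of disagreement components [14] with the use of separators in the analysis of local search [13].

**Lemma 3:** Let $b=3\Delta+3$. For every distribution $\mu$, all $r,r'\in[0,R]^K$ and all $m\ge1$,

$$\tfrac1K(r-r')\cdot(\bar\mu-s(r'))\ge-\xi,\qquad \xi:=3\Delta R\,\ell(\varepsilon_G(m))+e^{bRm}d(\mu,r).\tag{6}$$

*Proof:* Fix $\varepsilon\in(0,1]$ with $\varepsilon\ge\varepsilon_G(m)$, and put $u=r-r'$. Draw $x\sim\mu$ and $y\sim\pi_{r'}$ independently. The symmetric difference $\Gamma=x\triangle y$ induces a bipartite subgraph. Let $N(x,y)$ be the number of its components with at most $m$ links.

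*Step 1: an exchange.* Let $S\subseteq\Gamma$ be connected, with $1\le|S|\le m$. Let $\partial S$ be the set of its neighbors in $\Gamma\setminus S$. Define

$$x^S=(x\triangle S)\setminus\partial S,\qquad y^S=(y\triangle S)\setminus\partial S.$$

Both are IS's. Indeed, a link of $x$ adjacent to $y\cap S$ lies in $S\cup\partial S$ and is therefore removed, and the same holds with $x$ and $y$ interchanged.

The set $S$ is a component of $x^S\triangle y^S$. Moreover, $(x^S,y^S,S,\partial S)$ determines $(x,y)$, because a link of $\partial S$ belongs to whichever of $x,y$ does not contain its neighbors in $S$. Put

$$w_S=\varepsilon^{|\partial S|}e^{-\varepsilon\Delta|S|}\le1,\qquad g_S=-\sum_{k\in S}u_k(x_k-y_k)-R|\partial S|+\log w_S.$$

Since $g_S-\log w_S\le r\cdot(x^S-x)+r'\cdot(y^S-y)$, we have

$$\mu(x)\pi_{r'}(y)e^{g_S}\le\mu(x)e^{r\cdot(x^S-x)}\pi_{r'}(y^S)\,w_S.$$

Summing over all triples $(x,y,S)$ gives

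$$E\sum_Se^{g_S}\le\sum_{x,y,S}\mu(x^S)\pi_{r'}(y^S)w_S+\mathrm{Err},\tag{7}$$

where

$$\mathrm{Err}=\sum_{x,y,S}\pi_{r'}(y^S)\big|\mu(x)e^{r\cdot(x^S-x)}-\mu(x^S)\big|.$$

For fixed $(x^S,y^S,S)$, the sum of $w_S$ over the possible sets $\partial S$ is at most $(1+\varepsilon)^{\Delta|S|}e^{-\varepsilon\Delta|S|}\le1$. Hence the first term on the right of (7) is at most $E[N]$.

*Step 2: the error term.* We have $\pi_{r'}(y^S)\le e^{Rm}\pi_{r'}(y)$. Go from $x$ to $x^S$ one link at a time, making all removals first. Every state $z$ on this path satisfies $x^S\setminus z\subseteq S$. Telescoping $\mu(z)e^{r\cdot(x^S-z)}$ along the path gives

$$\big|\mu(x)e^{r\cdot(x^S-x)}-\mu(x^S)\big|\le e^{Rm}\sum_{\text{steps }\{z,z+e_k\}}\big|e^{r_k}\mu(z)-\mu(z+e_k)\big|.$$

Fix $y$ and $(z,k)$. If this step is used, then $S$ contains $k$ or a neighbor of $k$, which leaves at most $(\Delta+1)^{2m}$ choices of $S$. Also, $x$ agrees with $z$ outside $S$ and its neighbors, which leaves at most $2^{(\Delta+1)m}$ choices of $x$. Thus

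$$\mathrm{Err}\le e^{2Rm}(\Delta+1)^{2m}2^{(\Delta+1)m}Kd(\mu,r)\le e^{bRm}Kd(\mu,r).$$

*Step 3: cutting $\Gamma$.* Choose $W\subseteq\Gamma$ with $|W|\le\varepsilon K$ such that the components of $\Gamma\setminus W$ have at most $m$ links. Let $\mathcal P$ be the set of these components. We may assume that $W$ misses the components of $\Gamma$ counted by $N$, so that $|\mathcal P|\ge N$. By (7) and the inequality $g\le e^g-1$,

$$E\sum_{S\in\mathcal P}g_S\le E[N]+\mathrm{Err}-E|\mathcal P|\le\mathrm{Err}.$$

On the other hand, $\sum_{S\in\mathcal P}|\partial S|\le\Delta|W|$. Therefore

$$\begin{aligned}\sum_{S\in\mathcal P}g_S&\ge-u\cdot(x-y)-R|W|-\Delta\big(R+\log\tfrac1\varepsilon\big)|W|-\varepsilon\Delta K\\&\ge-u\cdot(x-y)-3\Delta R\,\ell(\varepsilon)K.\end{aligned}$$

Take expectations and let $\varepsilon$ decrease to $\varepsilon_G(m)$. ■

Now let $0<\theta\le1/2$ and $r''=r'+\theta(r-r')$. Apply Lemma 3 to $(r,r'')$ and Lemma 1 to $(r'',r')$. If $r',r''\in[0,R']^K$, this gives

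$$\tfrac1K(r-r')\cdot(\bar\mu-s(r'))\ge\theta\,\kappa(R')\|r-r'\|^2-2\xi.\tag{8}$$

*Proof of Theorem 2:* Let $\kappa=\kappa(R)$ and $D_i=E\|r(i)-\bar r(i)\|^2$. The projection is non-expansive and each $a_k$ is non-increasing, so

$$D_i\le D_{i-1}-\frac{2\alpha_i}KE\big[(r(i-1)-\bar r(i-1))\cdot(s'(i)-s(\bar r(i-1)))\big]+9\alpha_i^2.\tag{9}$$

Put $\omega=\alpha_1^{1/3}$. Group the periods into consecutive blocks, closing a block as soon as its step sizes sum to at least $\omega$. Each block then has sum in $[\omega,2\omega]$. On a block $p<i\le p'$, Lemma 2 applies with $\eta=2\omega$ and gives $\sum_i\alpha_id_i\le C\omega^2$.

For $i$ in this block, replace $r(i-1)$ by $r(p)$ in the inner product in (9), at a cost of at most $4\omega\alpha_i$. Given $\mathcal F_p$, the mean of $s'(i)$ is the average of $\bar\mu_t$ over period $i$. Apply (8) to each $\mu_t$, with $r=r(p)$, $r'=\bar r(i-1)$ and $\theta=1/2$. Since $E\|r(p)-\bar r(i-1)\|^2\ge D_{i-1}-4R\omega$, we obtain

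$$D_i\le(1-\kappa\alpha_i)D_{i-1}+C\alpha_i\big[\omega+\ell(\varepsilon_G(m))\big]+4e^{bRm}\alpha_iE[d_i].$$

Over one block, the last two terms sum to at most $C\omega[\ell(\varepsilon_G(m))+e^{bRm}\omega]$. When the recursion is unrolled up to $n$, the $j$-th block before the one containing $n$ is multiplied by at most $e^{-\kappa(j-1)\omega}$. These factors sum to at most $C/\omega$, which proves (4). ■

## IV. Necessity of the Condition

When (a) fails, we find an expanding bipartite part of the network in which one side keeps the channel. The graph $G$ itself need not be bipartite, so we first compare it with one that is.

Let $I$ be an IS, and let $G_I$ be obtained from $G$ by keeping only the edges that meet $I$. Write $x\succeq y$ if $x_k\ge y_k$ on $I$ and $x_k\le y_k$ off $I$. The state $I$ is the largest in this order.

**Lemma 4:** Let $\tilde r\in[0,R]^K$. Suppose that throughout some time interval the TA's satisfy $r_k\ge\tilde r_k$ on $I$ and $r_k\le\tilde r_k$ off $I$. Then $x(\cdot)$ can be coupled with a CSMA chain $y(\cdot)$ on $G_I$, with fixed TA vector $\tilde r$, so that the relation $x\succeq y$ is preserved in that interval.

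*Proof:* Give each link an "off" clock of rate 1 and an "on" clock of rate $e^R$ with independent uniform marks. At an "on" ring, link $k$ becomes active if no neighbor is active and the mark is at most $e^{r_k-R}$. Use the same clocks and marks for both processes.

"Off" rings preserve the order. If $k\in I$ turns on in $y$, its neighbors are inactive in $y$ and hence in $x$, so $k$ is then active in $x$. If $k\notin I$ turns on in $x$, its neighbors in $I$ are inactive in $x$ and hence in $y$. These are its only neighbors in $G_I$, so $k$ is then active in $y$. ■

Call an induced bipartite subgraph $H$ an *$(h,M)$-expander* if every $S\subseteq H$ with $|S|\le M$ has at least $h|S|$ edges to $H\setminus S$. Given $B>0$, set

$$r^0_k=2+B\deg_H(k),\qquad R=B\Delta+4,\tag{10}$$

where $\deg_H(k)=0$ for $k\notin H$. The following lemma is proved in Appendix IX-C.

**Lemma 5:** There is $B=B(h,\Delta)$, and for every $t$ there is $M=M(t,h,\Delta)$, with the following property. Let $H$ be an $(h,M)$-expander in $G$, and let $I$ be either of its sides. If $x(0)=I$ and all TA's surely stay within 2 of $r^0$ during $[0,t]$, then

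$$P\big(x_k(t')\ne1_I(k)\big)\le\tfrac14\qquad\text{for all }k\in H,\ t'\le t.$$

*Proof of Theorem 1:* It remains to show that (b) and (c) fail if (a) fails. In that case there is $h>0$ such that, for every $M$, some $G\in\mathcal G$ has $\varepsilon_G(M)>2h$. Fix $B$ as in Lemma 5 and $R$ as in (10). Neither depends on $M$.

*Finding $H$.* Start with an induced bipartite subgraph $H$ that witnesses $\varepsilon_G(M)>2h$. As long as $H$ has a nonempty subset $S$ with $|S|\le M$ and fewer than $h|S|$ edges to $H\setminus S$, set $S$ aside and delete its neighbors from $H$. At most $hK$ links are deleted, and the sets put aside are mutually non-adjacent. The final $H$ is an $(h,M)$-expander. It has more than $hK$ links, since otherwise deleting it too would contradict the choice of the initial subgraph.

*The drift.* Let $\lambda=s(r^0)$, which is strictly feasible. The indicator vectors of the two sides of $H$ differ at every link of $H$. So we can name the sides $I$ and $J$ in such a way that $\sum_{k\in H}|\lambda_k-1_I(k)|\ge|H|/2$. Define

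$$\Phi(u)=\frac1{|H|}\Big(\sum_{k\in J}u_k-\sum_{k\in I}u_k\Big),\qquad\text{so that}\quad|\Phi(u)|\le\frac1{|H|}\sum_{k\in H}|u_k|\le\frac{\|u\|}{\sqrt h}.\tag{11}$$

Then $\Phi(\lambda-1_I)\ge1/2$. Start from $r(0)=r^0$ and $x(0)=I$. In every period covered by Lemma 5,

$$E\,\Phi(\lambda-s'(i))\ge\tfrac14.\tag{12}$$

*Failure of (b).* Given $n$, take $\alpha_i\equiv1/n$, $T_i\equiv1$ and $M=M(n,h,\Delta)$. With arrival rates $\lambda$, the ideal algorithm stays at $r^0$. In the first $n$ periods, the actual TA's move by at most 1 and are not projected. By (12), $E\,\Phi(r(n)-r^0)\ge1/4$. By (11),

$$E\|r(n)-\bar r(n)\|^2\ge h/16.$$

Since $n$ is arbitrary, (b) fails.

*Failure of (c).* Suppose that some step rule gives uniform convergence for this $R$. Choose $n$ such that $E\|r(i)-r^*\|^2\le h/256$ for all $i\ge n$ in all instances. Choose $n'$ with $\tau_{n'}-\tau_n>1$, and take $M=M(t_{n'},h,\Delta)$.

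Use the increasing quadratic utilities with $\beta v'_k(f)=r^0_k+(\lambda_k-f)/2$. Then $a_k(z)$ equals $\lambda_k-2(z-r^0_k)$ truncated to $[0,1]$, and $r^*=r^0$. A TA cannot decrease when it is below $r^0_k-1/2$, and cannot increase when it is above $r^0_k+1/2$. So the TA's stay within $3/2$ of $r^0$ and are never projected. For $n<i\le n'$, (11) and (12) give

$$E\,\Phi(r(i)-r(i-1))\ge\alpha_i\big(\tfrac14-2\cdot\tfrac1{16}\big)=\alpha_i/8.$$

Hence $E\,\Phi(r(n')-r(n))>1/8$. But (11) bounds this quantity by $1/16+1/16$, a contradiction. ■

## V. Algorithms with Unbounded TA

Algorithms 1 and 3 of [1] are the scheduling rules with gap $\min\{c_0/r_k,\bar w\}$ and with no gap (for which we put $c_0=0$). They start from $r(0)=0$ and project only onto $[0,\infty)^K$. For strictly feasible $\lambda$, their ideal versions have a unique fixed point $r^*$ [1, Lemmas 1 and 2]. We use the step rule proposed in [1]:

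$$\alpha_i=\frac1{(i+1)\log(i+1)},\qquad T_i=i.$$

**Theorem 3:** Let $\lambda$ be strictly feasible, and let $\lambda+\epsilon\mathbf 1$ be feasible for some $\epsilon>0$. Suppose that, for some $A,\gamma,q>0$, we have $\varepsilon_G(m)\le Am^{-\gamma}$ for all $m$, and every ball of radius $j\ge1$ in $G$ has at most $Aj^q$ links. (Geometric networks satisfy both conditions.) Then both algorithms satisfy

$$E\|r(n)-r^*\|^2\le C(1+\tau_n)^{-c},$$

where $C,c>0$ depend only on $\Delta,A,\gamma,q,\epsilon$ and $c_0$.

The rate is slow, since $\tau_n\sim\log\log n$ for this step rule, but it does not depend on $K$.

*Proof:* We first bound $r^*$. Let $\Lambda_j$ be the ball of radius $j$ around a given link, and put $\sigma_j=\sum_{k\in\Lambda_j}r^*_k$. Condition $\pi_{r^*}$ on the links outside $\Lambda_{j+1}$. Every IS contained in $\Lambda_j$ remains possible. Also, the conditional log-partition function equals the conditional entropy plus the conditional mean of $\sum_{\Lambda_{j+1}}r^*_kx_k$. Averaging, and using the feasibility of $\lambda+\epsilon\mathbf 1$, we get

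$$\sum_{k\in\Lambda_j}r^*_k(\lambda_k+\epsilon)\le|\Lambda_{j+1}|\log2+\sum_{k\in\Lambda_{j+1}}r^*_ks_k(r^*).$$

At the fixed point, $r^*_ks_k(r^*)\le r^*_k\lambda_k+c_0$. Therefore $(1+\epsilon)\sigma_j\le\sigma_{j+1}+(c_0+\log2)|\Lambda_{j+1}|$. Since $G$ is finite, iteration gives

$$\max_kr^*_k\le\bar R:=(c_0+\log2)A\sum_{j\ge1}j^q(1+\epsilon)^{-j}.$$

Up to period $i$, the algorithm coincides with (2) for $R=R_i:=\bar R+1+2\tau_i$. Lemma 2, applied to the single period $i$ with $\eta=i^{-1/2}$, gives $d_i\le3e^{R_i}i^{-1/2}$.

Take $m=\lceil\sqrt{\log(i+1)}\rceil$. Since $R_i=2\log\log(i+1)+O(1)$, we have $e^{(bm+1)R_i}=i^{o(1)}$. So the average of $\xi$ over period $i$ is at most

$$CR_im^{-\gamma/2}+Ci^{-1/4}\le C/R_i^2.$$

Now use (8) in (9), with $\bar r\equiv r^*$, $\theta=1/(2R_i)$ and $R'=\bar R+1$. Writing $4c=\kappa(\bar R+1)$, we obtain

$$D_i\le(1-4c\alpha_i/R_i)D_{i-1}+C\alpha_i/R_i^2.$$

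As $2\alpha_i/R_i\le2/3$, the factor multiplying $D_{i-1}$ is at most $(1-2\alpha_i/R_i)^c=(R_{i-1}/R_i)^c$. Hence

$$R_n^cD_n\le R_0^c\bar R^2+C\sum_i(R_i-R_{i-1})R_i^{c-2}\le C.\qquad\blacksquare$$

## VI. Joint Scheduling and Congestion Control

In the congestion control algorithm, link $k$ injects fluid at rate $f_k(n)=a_k(r_k(n))$ during period $n+1$. Let $\bar W$ be the maximal total utility over feasible rates. The constant-step guarantee in [3] uses periods exponential in $K$. Under our condition, periods of length 1 suffice for a guarantee on the utility per link.

**Corollary 1:** Let $\mathcal G$ be bipartite-hyperfinite, with degrees at most $\Delta$. Assume that $v'_k\le V$ and $v''_k\le-\nu<0$ on $[0,1]$. For every $\delta>0$ there are $\beta,\alpha,n_0$, depending only on $\mathcal G,V,\nu,\delta$, such that the following holds for all $G\in\mathcal G$. Take $\alpha_i\equiv\alpha$, $T_i\equiv1$, $R=\beta V+1$, $r(0)=0$ and empty initial queues. Then every queue is at most $\beta V/\alpha+3$ at all times, and

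$$\frac1KE\sum_kv_k(f_k(n))\ge\frac{\bar W}K-\delta\qquad\text{for all }n\ge n_0.$$

*Proof:* Since $a_k(z)=0$ for $z\ge\beta V$, we always have $r_k\le\beta V+\alpha$, and the upper projection is inactive. The queue bound follows as in [3]. The queue lengths satisfy

$$Q_k(t_i)\le\max\{Q_k(t_{i-1})+f_k(i-1)-s'_k(i),\,1\},$$

so $Q_k(t_i)\le r_k(i)/\alpha+1$ by induction. A queue grows by at most 1 within a period.

For any feasible $g$, the definition of $a_k$ and the identity $r^*\cdot a(r^*)=r^*\cdot s(r^*)$ give

$$\beta\sum_k\big[v_k(g_k)-v_k(a_k(r^*_k))\big]\le r^*\cdot(g-s(r^*))\le K\log2.$$

This is the utility bound of [2]. Take $\beta=2/\delta$. The functions $v_k\circ a_k$ are Lipschitz with constant $V/(\beta\nu)$, so the claim follows from (5). ■

## VII. Two Examples

The first example shows that the exponentially slow adaptation in [1], [3] cannot be avoided in general, if the TA's are to stay near $r^*$. It applies to every initial state.

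Let $G$ be $\Delta$-regular and bipartite, with an automorphism that exchanges its sides. Assume that every set $S$ has at least $h\min\{|S|,K-|S|\}$ outgoing edges, where $h>0$. Bipartite double covers of non-bipartite Ramanujan graphs are examples. Put $B=100/h$, $r^*=B\Delta\mathbf 1$, $\lambda=s(r^*)$ and $R=B\Delta+1$.

**Theorem 4:** There are $\delta,\alpha_0,K_0>0$, depending only on $h$ and $\Delta$, such that the following holds for the scheduling algorithm on this network when $K\ge K_0$. If $\alpha_{p+1}\le\alpha_0$, $\tau_{p'}-\tau_p\in[1/4,1/2]$ and $t_{p'}-t_p\le e^{K/2}$, then

$$\max\big\{E\|r(p)-r^*\|^2,\ E\|r(p')-r^*\|^2\big\}\ge\delta.$$

In particular, with a small constant step $\alpha$ and a constant period $T$, the error can remain below $\delta$ only if $T/\alpha>e^{K/2}$.

The second example concerns the dependence on the step size. For planar graphs and $\bar r(0)=r(0)$, taking $m$ to be a small multiple of $\log(1/\alpha_1)$ in (4) gives an error of at most $(\log(1/\alpha_1))^{-1/2+o(1)}$. This cannot be improved to a power of $\alpha_1$.

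**Proposition 1:** There are $R,c>0$ such that, for every small $\alpha$, some planar graph of maximal degree 4, some strictly feasible $\lambda$ and some initial state with $\bar r(0)=r(0)$ give

$$\sup_nE\|r(n)-\bar r(n)\|^2\ge c/\log^2(1/\alpha)$$

for the scheduling algorithm with $\alpha_i\equiv\alpha$ and $T_i\equiv1$.

The proofs are in Appendices IX-D and IX-E.

## VIII. Conclusion

For bounded degrees and bounded TA's, the time-scale-separation approximation is accurate uniformly in the network size exactly when the conflict graphs are bipartite-hyperfinite. Under this condition, the observed service rates need not be close to the stationary ones. It is enough that they satisfy the monotonicity inequality (6).

Three questions are left open. Our error bounds are averages over the links and give no guarantee for a specified link. For scheduling with fixed arrival rates, we proved that the condition is necessary for following the ideal algorithm, but we ruled out size-independent convergence alone only on the expanders of Theorem 4. Finally, the exponent of $\log(1/\alpha)$ in the planar case is located only between $1/2$ and $2$.

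## IX. Appendices

### A. Proof of Lemma 1

The Hessian of $\log Z$ is the covariance matrix of $x$ under $\pi_r$. So it suffices to show that $\mathrm{Var}(u\cdot x)\ge\kappa(R)\sum_ku_k^2$ for $r\in[0,R]^K$.

A proper coloring with $\Delta+1$ colors has a class $I$ with $\sum_{k\in I}u_k^2\ge\sum_ku_k^2/(\Delta+1)$. Given the links outside $I$, those in $I$ are independent. With probability at least $(1+e^R)^{-\Delta}$, a given $k\in I$ has no active neighbor. Its conditional variance is then $e^{r_k}/(1+e^{r_k})^2\ge(1+e^R)^{-2}$. The variance is at least the mean conditional variance, which gives the claim. ■

### B. Proof of Lemma 2

Write $r=r(p)$ and $F(t)=\sum_x\mu_t(x)\log(\mu_t(x)/\pi_r(x))$. This function is continuous, and $0\le F\le K(R+1)$. For $t>t_p$ all states have positive probability, so $F$ is differentiable inside each period. For $t$ in period $i$ and each pair $(x,k)$ in the definition of $d$, put

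$$u=E\big[e^{r_k(i-1)}1\{x(t)=x\}\mid\mathcal F_p\big],\qquad u^0=e^{r_k}\mu_t(x),\qquad v=\mu_t(x+e_k).$$

The net probability flow from $x$ to $x+e_k$ is $u-v$. Also,

$$|\log(u/u^0)|\le\eta,\qquad\sum|u-u^0|\le\eta e^RK,\qquad\sum(u+v)\le e^RK.$$

The forward equation gives

$$F'=-\sum(u-v)\log\frac{u^0}v\le-\sum(u-v)\log\frac uv+\eta\sum|u-v|.$$

We have

$$(u-v)\log\frac uv\ge\frac{2(u-v)^2}{u+v}\ge2\eta|u-v|-\frac{\eta^2}2(u+v).$$

Hence $\sum|u-v|\le-F'/\eta+\eta e^RK/2$, and so

$$d(\mu_t,r)\le-\frac{F'(t)}{\eta K}+2\eta e^R.$$

Multiply by $\alpha_i/T_i$, integrate over period $i$, and sum over $i$. Since $\alpha_i/T_i$ is non-increasing and $F\ge0$,

$$\sum_i\frac{\alpha_i}{T_i}\big[F(t_{i-1})-F(t_i)\big]\le\frac{\alpha_{p+1}}{T_{p+1}}F(t_p).$$

This proves the lemma. ■

### C. Proof of Lemma 5

Let $\tilde r_j=B\deg_H(j)$ on $I$, and $\tilde r_j=B\deg_H(j)+4$ off $I$. By Lemma 4, it suffices to prove the bound for the chain $y$ on $G_I$ with TA vector $\tilde r$ and $y(0)=I$.

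Fix $k\in H$, and let $\Lambda$ be the ball of radius $L$ around $k$. Let $z$ start from $I$ and use the same clocks as $y$, ignoring those outside $\Lambda$. If $y_k$ and $z_k$ differ before time $t$, tracing first disagreements backwards gives a path of $L$ distinct links, ending at $k$, whose clocks ring in order. This has probability at most $(\Delta(1+e^R)t)^L/L!$. Once $B$ is fixed, choose $L$ to make this at most $1/8$, and take $M=(\Delta+1)^L\ge|\Lambda|$.

The chain $z$ has stationary distribution $\tilde\pi(z)\propto e^{\tilde r\cdot z}$ on the IS's of $G_I$ that agree with $I$ outside $\Lambda$. It starts from the largest state, so under the coupling of Lemma 4 it dominates a stationary copy. It remains to show that $\tilde\pi(z_k\ne1_I(k))\le1/8$ for some $B$ depending only on $h$ and $\Delta$. We use a Peierls argument.

Suppose that $z_k\ne1_I(k)$. Let $S$ be the component of $(z\triangle I)\cap H$ containing $k$. Then $S\subseteq\Lambda$, so $|S|\le M$. The links of $S\setminus I$ are active, so all their neighbors in $H$ lie in $S$. Therefore

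$$\sum_{j\in S\cap I}\deg_H(j)-\sum_{j\in S\setminus I}\deg_H(j)=\#\{\text{edges from }S\text{ to }H\setminus S\}\ge h|S|.$$

Form $z'$ by flipping all links of $S$ and switching off the neighbors of $S$ outside $H$. Then $z'$ is an IS of $G_I$ that agrees with $I$ outside $\Lambda$, and

$$\tilde\pi(z)\le\tilde\pi(z')\,e^{(-Bh+4+4\Delta)|S|}.$$

Given $S$, each $z'$ arises from at most $2^{\Delta|S|}$ states $z$. Summing over $S$,

$$\tilde\pi(z_k\ne1_I(k))\le\sum_{n\ge1}\big[(\Delta+1)^2\,2^\Delta e^{4+4\Delta-Bh}\big]^n.$$

This is at most $1/8$ for $B$ large enough. ■

### D. Proof of Theorem 4

We use a standard bottleneck bound. A stationary CSMA chain with TA vector $\tilde r\in[0,R]^K$ jumps into a set $A$ at rate at most $Ke^R\pi_{\tilde r}(A)$. So if the chain starts from $\pi_{\tilde r}$ conditioned on a set $A_0$ disjoint from $A$, then

$$P(\text{it visits }A\text{ by time }t)\le tKe^R\,\pi_{\tilde r}(A)/\pi_{\tilde r}(A_0).\tag{13}$$

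Let $I,J$ be the sides of $G$. Put $\phi(x)=|x\triangle I|/K$, and let $KU(x)$ be the number of edges with no active endpoint. Both functions are affine in $x$, and we extend them to $[0,1]^K$. The edges counted by $U$ are those leaving $x\triangle I$. Hence $U\ge h\min\{\phi,1-\phi\}$ on the IS's.

We have $\pi_{r^*}\propto e^{-BKU}$ and $U(I)=0$. Since the entropy of $\pi_{r^*}$ is at most $K\log2$, it follows that $U(\lambda)\le(\log2)/B$. By symmetry, $\phi(\lambda)=1/2$.

Suppose that both errors are below $\delta$. Call link $k$ *bad* if $|r_k(p)-r^*_k|>1/2$. The expected fraction of bad links is at most $4\delta$. Until $t_{p'}$, the other TA's stay within 1 of $r^*_k$ and are not projected. Let

$$\hat x=\frac1{\tau_{p'}-\tau_p}\sum_{i=p+1}^{p'}\alpha_is'(i).$$

Sum (2) over these periods for the links that are not bad. The accumulated arrival noise has variance at most $\sum_{i=p+1}^{p'}\alpha_i^2\le\alpha_0$ per link, so $E\|\hat x-\lambda\|^2\le C(\delta+\alpha_0)$. Thus, for small $\delta$ and $\alpha_0$, the following events hold together with probability at least $1/2$:

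1. At most $K/R$ links are bad.
2. $U(\hat x)\le1/B$.
3. $|\phi(\hat x)-1/2|<0.1$.

Let $\zeta$ be the first time from $t_p$ on at which $U(x(\zeta))\le10/B$. Under event 2, the times before $\zeta$ have weight at most $0.1$ in $\hat x$. At time $\zeta$, either $\phi\le0.1$ or $\phi\ge0.9$. We treat the first case. The second is the same with $I$ and $J$ exchanged.

For links that are not bad, put $\tilde r_k=r^*_k-1$ on $I$ and $\tilde r_k=r^*_k+1$ on $J$. For bad links, put $\tilde r_k=0$ on $I$ and $\tilde r_k=R$ on $J$. Under event 1, $\sum_k|\tilde r_k-r^*_k|\le2K$. Start the chain $y$ of Lemma 4 from $x(\zeta)$. Then $\phi(x)\le\phi(y)$ until $t_{p'}$.

For $K\ge10$, $\phi(y)$ cannot exceed $0.3$ without a visit to $A=\{0.2\le\phi\le0.3\}$. On $A$ we have $BU\ge20$, so under event 1,

$$\pi_{\tilde r}(A)/\pi_{\tilde r}(x(\zeta))\le2^Ke^{2K}e^{-20K+10K}\le e^{-K}.$$

By (13), the conditional probability of a visit before $t_{p'}$ is at most $Ke^Re^{-K/2}$. This is less than $1/2$ for large $K$. Without a visit, event 2 gives $\phi(\hat x)\le0.1+0.3$, which violates event 3. So the three events hold together with probability less than $1/2$, a contradiction. ■

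### E. Proof of Proposition 1

Subdivide each edge of the $L\times L$ grid once, and let $I$ be the set of original vertices. Then $K\le3L^2$. Put $r^0_k=B$ off $I$, and $r^0_k=\frac12\deg(k)\log(1+e^B)$ on $I$. Let $R=2\log(1+e^B)+1$ and $\lambda=s(r^0)$.

After summing out the subdivision vertices, each grid edge has weight $1+e^B$ if its endpoints agree and $(1+e^B)^{1/2}$ otherwise. So the marginal of $\pi_{r^0}$ on $I$ is the zero-field Ising model with free boundary, and $\lambda_k=1/2$ on $I$.

Let $\psi(x)$ be the active fraction of $I$. We use the surface-order large deviation bound for the magnetization of this model [19]: for a large fixed $B$, there is $c_1>0$ such that $\pi_{r^0}(1/4\le\psi\le3/4)\le e^{-c_1L}$ for all large $L$. Take

$$L=\lceil(4/c_1)\log(1/\alpha)\rceil,\qquad\theta=\frac{c_1L}{2K},\qquad n=\lfloor\theta/\alpha\rfloor.$$

Start from $r(0)=r^0$ and $x(0)=I$. Then $\bar r\equiv r^0$. For $n$ periods, the TA's stay within $\theta$ of $r^0$ and are not projected.

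Apply Lemma 4 with $\tilde r=r^0-\theta$ on $I$ and $\tilde r=r^0+\theta$ off $I$, and with $y(0)$ drawn from $\pi_{\tilde r}$ conditioned on $\psi>3/4$. Changing $r^0$ to $\tilde r$ changes ratios of probabilities by a factor of at most $e^{\theta K}$. By (13), $\psi(y)$ falls to $3/4$ or below by time $n$ with probability at most

$$3nKe^Re^{\theta K-c_1L}\le3Ke^R\alpha,$$

which tends to 0 with $\alpha$. Hence $E\,\psi(x(t))\ge0.7$ for all $t\le n$ when $\alpha$ is small. The average of $E[r_k(n)]-r^0_k$ over $I$ is therefore at most $-0.2\alpha n\le-0.1\theta$. This gives $E\|r(n)-r^0\|^2\ge\theta^2/300$. Since $\theta\ge c_1/(6L)$, the claim follows. ■
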